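# An Elementary Proof of Asymptotic Normality for the Smoothed Q-Learning Estimator, with Corrected Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan, He, Su and Zhou state that their two-stage smoothed Q-learning estimator is asymptotically normal, even under exceptional laws. We give two examples that satisfy their assumptions and violate this conclusion, so the theorem cannot be proved as stated. We then prove it in every case in which it is true. For nonsingular linear working models, a compactly supported symmetric kernel, a nonrandom vanishing bandwidth and mild moment conditions, two explicit conditions are necessary and sufficient for the stated normal limit. Under the original assumptions, both hold if the nonzero atoms of the second-stage treatment effect do not accumulate at zero and, when zero is itself an atom, the bandwidth is of larger order than $n^{-1/2}$. Triangular arrays are covered under uniform versions of the assumptions. The proof of normality uses the normal equations, the law of large numbers, the central limit theorem and a calculation for a single observation.

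**Keywords:** asymptotic normality; dynamic treatment regime; exceptional law; smoothing parameter; uniform integrability

## 1 Introduction

The Q-learning algorithm estimates a two-stage dynamic treatment regime by two linear regressions. The response in the second regression contains the positive part of a treatment effect estimated in the first. When the true effect $Z$ is zero with positive probability, the law is called exceptional, and the estimator need not have a normal limit (Robins, 2004; Laber et al., 2014).

Fan, He, Su and Zhou (2019), henceforth FHSZ, use the smoothing technique of Horowitz (1992) and replace $z_+$ by $zK(z/\alpha)$. Here $K$ is a distribution function and $\alpha$ is a bandwidth. Their main result, Theorem 2, asserts that the resulting smoothed Q-learning (SQ) estimator is asymptotically normal whether or not the law is exceptional. Their proof first establishes consistency through Euclidean classes of functions (Pakes and Pollard, 1989). It then expands the estimating equations and controls the Jacobian by a uniform bound for kernel estimators (Einmahl and Mason, 2000). All our references to FHSZ concern the manuscript dated July 5, 2018, which we have not compared with the journal text.

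This paper gives a shorter proof that needs none of these steps. Subtracting the true parameter in the normal equations leaves an exact identity with one difficult term, an average of linearization errors. The estimator is symmetric in the observations, so these errors all have the same distribution, and it is enough to study the first one. That error is exactly zero away from the kink and has a closed form at the kink.

The argument also shows that the theorem of FHSZ is false as stated. Their assumptions allow $\alpha=n^{-2/3}$, which is too small to smooth an estimation error of order $n^{-1/2}$. They also allow atoms of $Z$ to accumulate at zero, which can destroy root-$n$ consistency. We therefore add one condition for each problem, and we prove that both are necessary for the stated limit. No true instance of the theorem is lost. For triangular arrays, this statement refers to the uniform reading of the assumptions given in Section 3.

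Several ingredients have precedents. Laber et al. (2014) decompose the unsmoothed estimator through its normal equations, and we start in the same way. Goldberg et al. (2014) smooth the maximum by a log-sum-exp function. The closest results are those of Chen, Austern and Syrgkanis (2023) and Whitehouse et al. (2026), who study semiparametric estimators with bounded variables and a softmax smoother. For a binary treatment, that smoother corresponds to a logistic $K$. Their sufficient conditions already include the analogue of $n\alpha^2\to\infty$ and a restriction on small nonzero effects, and their limits give equal weight to tied treatments. Reducing a symmetric average to one of its terms is a standard device. Our contributions are the short proof for the SQ estimator, the converse and the counterexamples.

Section 2 defines the estimator, and Section 3 states the results. Section 4 gives the two examples, and Section 5 concludes. The proofs are in Appendix A.

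Throughout, $\|\cdot\|$ is the Frobenius norm, $A'$ is the transpose of $A$, and $A^+$ is its Moore–Penrose inverse. We write $\mathbb E_n$ for the sample average and $z_+=\max(z,0)$.

## 2 The Basic Set-up and the SQ Estimator

At stage $t=1,2$, a subject has a treatment $A_t\in\{0,1\}$, an outcome $Y_t$, and feature vectors $H_{t0}$ and $H_{t1}$. The first coordinate of each feature vector is 1. Let $W$ collect these variables, and let $W_1,\dots,W_n$ be the sample. Put $B_t=(H_{t0}',A_tH_{t1}')'$ and $\beta_t=(\beta_{t0}',\beta_{t1}')'$.

The target $\beta^*=(\beta_1^{*\prime},\beta_2^{*\prime})'$ is defined by $\mathbb E[B_t\varepsilon_t]=0$ for $t=1,2$, where
$$
\varepsilon_2=Y_2-B_2'\beta_2^*,\qquad Z=H_{21}'\beta_{21}^*,\qquad 
\varepsilon_1=Y_1+H_{20}'\beta_{20}^*+Z_+-B_1'\beta_1^* .
$$
Let $\psi(z)=zK(z/\alpha)$. The SQ estimator $\hat\beta=(\hat\beta_1',\hat\beta_2')'$ comes from two least squares regressions, with normal equations
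$$
\mathbb E_n\big[B_2(Y_2-B_2'\hat\beta_2)\big]=0,\qquad
\mathbb E_n\big[B_1\{Y_1+H_{20}'\hat\beta_{20}+\psi(H_{21}'\hat\beta_{21})-B_1'\hat\beta_1\}\big]=0. \tag{2.1}
$$
If a sample design matrix is singular, we take the solution of minimum norm. Thus $\hat\beta$ does not depend on the order of the observations.

## 3 Asymptotic Theory for the SQ Estimator

### 3.1 Assumptions

Let $w(z)=1\{z>0\}+\frac12 1\{z=0\}$, and define
$$
m=\begin{pmatrix}B_1\varepsilon_1\\ B_2\varepsilon_2\end{pmatrix},\qquad
J=\begin{pmatrix}-B_1B_1'&B_1\big(H_{20}',\,w(Z)H_{21}'\big)\\ 0&-B_2B_2'\end{pmatrix}.
$$

**Assumption B1.** (i) For each $n$, the observations are i.i.d., $B_1Y_1$ and $B_2Y_2$ are integrable, and $\mathbb E[B_tB_t']$ is finite and nonsingular for $t=1,2$.

(ii) $K$ is a distribution function with a bounded density $k$ that is symmetric about 0 and vanishes outside $[-1,1]$. The bandwidth $\alpha=\alpha_n>0$ is nonrandom and tends to 0.

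**Assumption B2.** (i) The variables $\|B_1\|^2$, $\|B_2\|^2$, $\|m\|^2$, $\|B_1H_{20}'\|$ and $\|B_1H_{21}'\|$ are uniformly integrable in $n$.

(ii) $\mathbb E[mm']\to\Lambda$ and $\mathbb E[J]\to\Xi$, where $\Xi$ is nonsingular.

(iii) For every $M>0$, $P(0<|Z|\le\alpha+Mn^{-1/2})\to0$.

We allow the law of $W$, and hence $\beta^*$, to depend on $n$. If the law is fixed, B2 says only that the five variables in B2(i) have finite means. Indeed, B2(ii) then follows from B1(i), and B2(iii) holds because the events $\{0<|Z|\le\eta\}$ decrease to the empty set as $\eta\downarrow0$.

### 3.2 Asymptotic Normality

Let $\Omega=\Xi^{-1}\Lambda(\Xi^{-1})'$, and let $\Sigma$ be its diagonal block corresponding to $\beta_{21}$. Define
$$
b_n=\sqrt n\,\mathbb E\big[B_1\{\psi(Z)-Z_+\}\big],\qquad 
\tau_n=\mathbb E\big[\|\Sigma H_{21}\|\,1\{Z=0\}\big].
$$
The two conditions are
$$
\text{(C1)}\quad b_n\to0,\qquad\qquad \text{(C2)}\quad \frac{\tau_n}{1+\sqrt n\,\alpha}\to0 .
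$$

**Theorem 1** *Suppose that Assumptions B1 and B2 hold. If (C1) and (C2) hold, then*
$$
\sqrt n(\hat\beta-\beta^*)\xrightarrow{d}N(0,\Omega). \tag{3.1}
$$

**Theorem 2** *Suppose that Assumptions B1 and B2 hold. If (3.1) holds, then (C1) and (C2) hold.*

**Remark 1** Condition (C2) holds if $P(Z=0)=0$ or $n\alpha^2\to\infty$. For a fixed law with $\Sigma$ nonsingular, these are the only possibilities, because $H_{21}\ne0$.

### 3.3 The Theorem of FHSZ

FHSZ write the law of $Z$ as $(1-p)F_C+pF_D$, where $F_C$ has density $f_C$ and $F_D$ is discrete with mass function $f_D$. Let $r_1(z)=\mathbb E[B_1\mid Z=z]$ and $r_2(z)=\mathbb E[B_1H_{21}'\mid Z=z]$. Their assumptions can be summarized as follows.

- **A1** requires a random sample, compact parameter spaces and a continuously differentiable $f_C$. It requires $\|r_1f_C\|\le c$ near zero, with the same structure and bound for $H_{21}'\beta_{21}$ at every $\beta_{21}$. The function $g_2(z)=\int_{-\infty}^z r_2(s)f_C(s)\,ds$ must be bounded near zero and have a finite limit at $+\infty$.
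- **A2** requires nonsingular design moments and finite moments of various products of the variables. These include the moments needed in B1(i) and B2(i), and moments of order $2+\delta$ for $B_t\varepsilon_t$ and $B_1H_{21}'$.
- **A3** requires B1(ii), with $k$ continuous and of bounded variation, together with $n\alpha^4\to0$ and $n\alpha/\ln n\to\infty$.

Their Theorem 2 asserts (3.1) under A1–A3. They also allow $p=p_n$, without specifying how the other assumptions should hold along the array. In that case we take $F_C$, $F_D$ and the bounds in A1 to be fixed, and we read the moment conditions as B2(i)–(ii).

Define the contribution of the small nonzero atoms by
$$
d_n=\sqrt n\,p\sum_{0<|z|<\alpha}r_1(z)\,|z|\,K(-|z|/\alpha)\,f_D(z).
$$

**Corollary 1** *Suppose that A1–A3 hold, with the above reading if $p$ depends on $n$. Then $\Omega$ is the covariance matrix given by FHSZ, and (3.1) holds if and only if $d_n\to0$ and (C2) holds. In particular, (3.1) holds if the nonzero atoms of $F_D$ do not accumulate at zero and either $P(Z=0)=0$ or $n\alpha^2\to\infty$.*

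**Remark 2** Nonrandom bandwidths proportional to $n^{-2/5}$, the rate recommended by FHSZ, satisfy $n\alpha^2\to\infty$. Their conclusion therefore holds at this rate under A1–A3 whenever $Z$ has finitely many atoms. Theorem 1 does not use compact parameter spaces, a density for $Z$, moments of order $2+\delta$, or the condition $n\alpha/\ln n\to\infty$.

## 4 Two Counterexamples

In both examples, $A_1$ and $A_2$ are Bernoulli$(1/2)$, $e$ is standard normal, and these three variables are independent of each other and of the covariates. We set $Y_1=0$ and $H_{10}=H_{11}=H_{20}=1$, and we take any kernel allowed by A3.

The regressors will be bounded and the design moments nonsingular, so A2 holds. The variable $H_{21}'\beta_{21}$ will be discrete for every $\beta_{21}$. Hence A1 holds with $p=1$, a standard normal $f_C$, bounded versions of $r_1$ and $r_2$, and any compact parameter spaces with the true values in their interiors. Both bandwidths below satisfy A3.

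### 4.1 A Bandwidth That Is Too Small

Let $H_{21}=1$, $Y_2=e$ and $\alpha=n^{-2/3}$, so that $\beta^*=0$. Let $\bar Y_a$ be the average of $Y_2$ over the subjects with $A_2=a$. The response in the second regression is the same for all subjects, and $|\psi(z)-z_+|\le\alpha$. Thus, with probability tending to one,
$$
\hat\beta_{10}=\bar Y_0+\psi(\bar Y_1-\bar Y_0)=\max(\bar Y_0,\bar Y_1)+O(\alpha).
$$
Since $\sqrt n\alpha\to0$, the limit law of $\sqrt n\hat\beta_{10}$ is that of the maximum of two independent $N(0,2)$ variables. This is the familiar limit for the unsmoothed maximum (Laber et al., 2014). It is negative with probability $1/4$, so (3.1) fails.

The gap in the original argument is in Step 3 of the proof of Theorem 2, which appeals to continuity of the expected Jacobian. That matrix is continuous for each $n$. When $Z$ has an atom at zero, however, it can change by a fixed amount over a distance of order $\alpha$.

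### 4.2 Atoms That Accumulate at Zero

Let $P(X=2^{-j})=1/\{j(j+1)\}$ for $j\ge1$. Take $H_{21}=(1,X)'$, $Y_2=A_2X+e$ and $\alpha=n^{-2/5}$. Then $Z=X$, and the law is not exceptional.

Fix $a\in(0,1)$ with $K(-a)\ge1/4$. Choose $j$ so that $a\alpha/2<2^{-j}\le a\alpha$, which gives $j=O(\ln n)$. The first coordinate of $-b_n$ is
$$
\sqrt n\,\mathbb E[XK(-X/\alpha)]\ \ge\ \frac{a\,n^{1/10}}{8j(j+1)}\ \longrightarrow\ \infty .
$$
By Theorem 2, (3.1) fails. In fact, (A.3) and (A.5) below show that $\hat\beta$ is not root-$n$ consistent. The original proof notes that each fixed nonzero atom eventually lies outside $[-\alpha,\alpha]$, but here this never happens for all atoms at once.

## 5 Concluding Remarks

Under Assumptions B1 and B2, the SQ estimator has the normal limit stated by FHSZ exactly when (C1) and (C2) hold. The first condition controls the bias caused by smoothing small nonzero effects. The second makes the smoother effectively linear on the scale of the estimation error at zero effects. Our results concern nonrandom bandwidths and the first-order limit. We have not treated data-driven bandwidths, or the covariance estimator and higher-order expansions of FHSZ.

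## A Proofs of the Main Results

We use three standard facts.

1. The average of $n$ i.i.d. variables from a uniformly integrable array differs from its mean by $o_P(1)$.
2. If the variables are centered, have uniformly integrable squared norms and have convergent covariance matrices, then $\sqrt n$ times their average is asymptotically normal with the limiting covariance. This is a case of the Lindeberg–Feller theorem.
3. A uniformly integrable sequence that tends to zero in probability tends to zero in mean.

Write $T_n=\sqrt n(\hat\beta-\beta^*)$, $\Xi_n=\mathbb E_n[J]$ and $S_n=(S_{n1}',S_{n2}')'=\sqrt n\,\mathbb E_n[m]$. The first two facts give
$$
\Xi_n=\Xi+o_P(1),\qquad S_n\xrightarrow{d}N(0,\Lambda).
$$
By (2.1), $\mathbb E_n[B_2B_2']\sqrt n(\hat\beta_2-\beta_2^*)=S_{n2}$. Hence
$$
V_n\equiv\sqrt n(\hat\beta_{21}-\beta_{21}^*)\xrightarrow{d}N(0,\Sigma).
$$
Since $\|B_1\|\ge1$, we have $\|H_{21}\|\le\|B_1H_{21}'\|$, so $\|H_{21}\|$ is uniformly integrable too.

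**Proof of Theorem 1** Put $U_i=H_{21,i}'V_n$, and define the linearization error
$$
\rho_i=\sqrt n\,\{\psi(Z_i+U_i/\sqrt n)-\psi(Z_i)\}-w(Z_i)U_i .
$$
The function $\psi$ equals $z_+$ for $|z|\ge\alpha$, and it is Lipschitz with constant $1+\sup k$. With $C=2+\sup k$, it follows that
$$
|\rho_i|\le C|U_i|,\qquad
\rho_i=\begin{cases}0&\text{if }|Z_i|>\alpha+|U_i|/\sqrt n,\\[2pt]
U_i\big\{K\big(U_i/(\sqrt n\alpha)\big)-\tfrac12\big\}&\text{if }Z_i=0.\end{cases} \tag{A.1}
$$

**Step 1. We reduce the problem to the average $R_n=\mathbb E_n[B_1\rho]$.** Subtracting $\beta^*$ in (2.1) gives the exact identity
$$
-\Xi_nT_n=S_n+\begin{pmatrix}\sqrt n\,\mathbb E_n[B_1\{\psi(Z)-Z_+\}]+R_n\\0\end{pmatrix}.
$$
By the symmetry of $k$,
$$
\psi(z)-z_+=-|z|K(-|z|/\alpha), \tag{A.2}
$$
which is at most $\alpha$ in absolute value. So $\sqrt n\,\mathbb E_n[B_1\{\psi(Z)-Z_+\}]$ has mean $b_n$ and total variance at most $\alpha^2\mathbb E\|B_1\|^2\to0$. Therefore
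$$
-\Xi_nT_n=S_n+\begin{pmatrix}b_n+R_n+o_P(1)\\0\end{pmatrix}. \tag{A.3}
$$
Under (C1), the theorem follows from Slutsky's lemma once we show that $R_n=o_P(1)$.

**Step 2. We reduce the average to one observation.** Let $\eta_i=f_n(W_i,V_n)$ for a nonrandom measurable $f_n$, and suppose that $|\eta_i|\le C|U_i|$. We claim that
$$
\eta_1=o_P(1)\quad\Longrightarrow\quad \mathbb E_n[B_1\eta]=o_P(1). \tag{A.4}
$$
Since $V_n$ is symmetric in the observations, the law of $(W_i,V_n)$ does not depend on $i$. Thus, for every $M$,
$$
\mathbb E\big[\|\mathbb E_n[B_1\eta]\|\,1\{\|V_n\|\le M\}\big]\le 
\mathbb E\big[\|B_{1,1}\eta_1\|\,1\{\|V_n\|\le M\}\big],
$$
where $B_{1,1}$ is $B_1$ for the first observation. The variable on the right is $o_P(1)$, and it is bounded by the uniformly integrable variable $CM\|B_{1,1}H_{21,1}'\|$. Its mean therefore tends to zero. As $V_n$ is tight, (A.4) follows.

**Step 3. We show that $\rho_1=o_P(1)$.** Note that $U_1=O_P(1)$. By (A.1),
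$$
P(Z_1\ne0,\ \rho_1\ne0)\le P(0<|Z|\le\alpha+Mn^{-1/2})+P(|U_1|>M).
$$
Letting $n\to\infty$ and then $M\to\infty$, we obtain $\rho_11\{Z_1\ne0\}=o_P(1)$ from B2(iii).

It remains to treat $Z_1=0$. By (C2) and a subsequence argument, we may assume that $\sqrt n\alpha\to\infty$ or that $\tau_n\to0$.

- If $\sqrt n\alpha\to\infty$, then $K(U_1/(\sqrt n\alpha))\to K(0)=\frac12$ in probability.
- If $\tau_n\to0$, note that $V_n=\Sigma\Sigma^+V_n+o_P(1)$, because the limit of $V_n$ lies in the range of $\Sigma$. Hence $|U_1|1\{Z_1=0\}\le\|\Sigma H_{21,1}\|1\{Z_1=0\}\,O_P(1)+o_P(1)=o_P(1)$.

In either case, (A.1) gives $\rho_11\{Z_1=0\}=o_P(1)$. Now (A.4) with $\eta_i=\rho_i$ gives $R_n=o_P(1)$. ■

**Proof of Theorem 2** Statements (A.1)–(A.4) and the bound $\rho_11\{Z_1\ne0\}=o_P(1)$ were obtained without (C1) or (C2). We also have, for some constant $C_1$,
$$
\|R_n\|\le C\|V_n\|\,\mathbb E_n\|B_1H_{21}'\|\le C_1\|S_{n2}\|+o_P(1). \tag{A.5}
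$$
Let $t_n=\mathbb E_n[\rho\,1\{Z=0\}]$. By (A.1), $t_n\ge0$. Since $B_1$ has first coordinate 1, applying (A.4) to $\eta_i=\rho_i1\{Z_i\ne0\}$ shows that the first coordinate of $R_n$ is $t_n+o_P(1)$.

**Step 1. We show that $b_n\to0$ and $t_n=o_P(1)$.** By (3.1), $-\Xi_nT_n\xrightarrow{d}N(0,\Lambda)$. By (A.3) and (A.5), $R_n$ is tight and $b_n$ is bounded. So every subsequence has a further subsequence along which $b_n\to b$ and $(S_{n1},S_{n2},R_n)\xrightarrow{d}(S_1,S_2,R)$, with $\|R\|\le C_1\|S_2\|$ almost surely.

By (A.3), both $(S_1+b+R,\,S_2)$ and $(S_1,S_2)$ have law $N(0,\Lambda)$. Comparing conditional means given $S_2$ yields
$$
b=-\mathbb E[R\mid S_2],\qquad\text{so}\qquad \|b\|\le C_1\|S_2\|\quad\text{almost surely}.
$$
Zero belongs to the support of $S_2$, so $b=0$ and $\mathbb E[R]=0$. The first coordinate of $R$ is nonnegative and has mean zero, so it vanishes almost surely. This proves both claims.

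**Step 2. We show that (C2) holds.** Suppose that it fails. Since $\tau_n$ is bounded, there is a subsequence along which $\sqrt n\alpha\le L<\infty$ and $\tau_n$ is bounded away from zero. Along a further subsequence, some column $u$ of $\Sigma$ satisfies
$$
\mathbb E\big[|H_{21}'u|\,1\{Z=0\}\big]\ge c_0>0 .
$$
When $Z_i=0$, (A.1) shows that $\rho_i\ge0$, and that $2\rho_i=|U_i|$ if $|U_i|\ge L$. Hence $2\rho_i\ge|U_i|-L$ when $Z_i=0$. On the event $\{\|V_n-Mu\|<1\}$, we therefore have
$$
2t_n\ \ge\ M\,\mathbb E_n\big[|H_{21}'u|1\{Z=0\}\big]-\mathbb E_n\|H_{21}\|-L
\ \ge\ Mc_0-\sup_n\mathbb E\|H_{21}\|-L-o_P(1).
$$
Fix $M$ so large that the constant on the right exceeds 1. The point $Mu$ is in the support of $N(0,\Sigma)$, so the probability of this event has a positive lower limit. This contradicts $t_n=o_P(1)$. ■

**Proof of Corollary 1** Assumptions B1 and B2(i)–(ii) follow from A1(i), A2 and A3, or are part of the stated reading when $p$ depends on $n$. Both $F_C$ and $F_D$ give vanishing mass to $\{0<|z|\le\eta\}$ as $\eta\downarrow0$. So B2(iii) holds for any sequence $p_n$.

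Conditioning on $Z$ gives
$$
\mathbb E[B_1H_{21}'w(Z)]=(1-p)\{g_2(\infty)-g_2(0)\}+p\Big\{\tfrac12r_2(0)f_D(0)+\sum_{z>0}r_2(z)f_D(z)\Big\}.
$$
This is the expression that FHSZ use in $\Xi_{12}$. The other blocks of $\Xi$, and the matrix $\Lambda$, agree with theirs by definition.

Finally, (A.2) and the bound on $r_1f_C$ give, for large $n$,
$$
\|b_n+d_n\|\le\sqrt n\int_{-\alpha}^{\alpha}\|r_1(z)f_C(z)\|\,|z|\,dz\le c\sqrt n\,\alpha^2\to0 .
$$
Thus (C1) is equivalent to $d_n\to0$, and Theorems 1 and 2 give the stated equivalence. If the nonzero atoms do not accumulate at zero, then $d_n=0$ for large $n$. The last assertion now follows from Remark 1. ■
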